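# The exact minimax cost of many unknown subgroups in functional regression with Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fusion methods for subgroup analysis are usually justified by a local minimizer that is constructed from the true subgroups. We determine how much is lost when the subgroups are unknown. The model has Gaussian functional predictors, sparse and smooth coefficient functions, and nonrandom intercepts taking at most $K\to\infty$ values. Nothing is assumed about the separation or sizes of the subgroups. In the worst case, $n$ such subjects are as informative about the coefficient functions as $m$ homogeneous subjects with standard normal errors, where

$$m=\frac{n}{K^2}\log\min\{K^2,\sqrt{nK}\}\qquad\text{or}\qquad m=\frac{9n}{4K^2}.$$

The first formula is for normal errors with a common variance of at most one. The second is for independent centred errors with average variance at most one. When the effective dimension is $o(\sqrt m)$, we convert each sampling model into the other with asymptotically exact constants. The minimax rate is obtained under a weaker growth condition. For normal errors and a fixed number of predictors, uniformly consistent estimation is possible if and only if $K=o(\sqrt{n\log n})$. In that setting the least favourable Fisher information bound is attained for $K\le n^{1/3}$, but not for $K=n^\theta$ with $1/3<\theta<1/2$.

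*AMS 2020 subject classifications:* primary 62R10; secondary 62B15, 62C20.

*Keywords:* Asymptotic equivalence, Fisher information, High-dimensional functional predictors, Subgroup analysis.

## 1. Introduction

In the functional linear model, a scalar response depends on curves through their integrals against unknown coefficient functions. For a homogeneous population the theory is mature. Hall and Horowitz [10] found optimal rates. Meister [15] proved asymptotic equivalence with a white noise model. Kong et al. [11] combined several functional predictors with high-dimensional scalar covariates.

Subgroup analysis drops homogeneity. Ma and Huang [13] gave each subject its own intercept, assumed that the intercepts take $K$ values, and fused them with a concave penalty. Zhang et al. [23] extended the approach to a growing number of functional predictors. Both papers let $K$ diverge, under conditions that force $K=o(n^{1/3})$. Both use the true partition to construct a good local minimizer, which does not show what can be achieved without that partition. Two basic questions remain. How many unknown subgroups can a regression tolerate, and how much information do they destroy?

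Several lines of work bear on these questions. The intercepts are incidental parameters in the sense of Neyman and Scott [16]. Treating them as part of the error leads to adaptive estimation [3,4,19], where Fisher information is the benchmark. That theory does not cover error laws whose information vanishes as $n$ grows.

For scalar covariates, d'Orsi et al. [6,7] studied regression in which only a small fraction of the errors is bounded. Applied to differences of randomly paired subjects, their bounds give a loss of order at most $K^2$. Ma et al. [14] determined, within constant factors, how many components are needed to approximate a Gaussian mixture. Barletta and Dytso [1] bounded the Fisher information of discrete Gaussian mixtures from below. They deduced that the least favourable prior for a normal mean in $[-R,R]$ has at least order $R\sqrt{\log R}$ atoms. The last two results already point to the scale $\log K/K^2$. To our knowledge, the minimax cost in the regression problem has not been determined.

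We determine this cost for Gaussian predictors, given upper bounds on the number of subgroups and the error variance. There are three contributions.

First, we identify an effective sample size $m$, including its constant. When the effective dimension is $o(\sqrt m)$, every subgroup sample can be converted into almost $m$ homogeneous observations. Conversely, slightly more than $m$ homogeneous observations can simulate a least favourable subgroup sample. Minimax results for every bounded loss therefore transfer, whether they concern estimation, testing or variable selection.

Second, we obtain the minimax rate with an explicit estimator. It needs no separation, minimal subgroup size or minimal signal strength. With a fixed number of predictors, the limit on $K$ is $\sqrt{n\log n}$ for normal errors and $\sqrt n$ under a variance bound alone.

Third, we find a transition at $K=n^{1/3}$ for normal errors. The smallest Fisher information of a $K$-component normal location mixture with unit variance is $(2+o(1))\log K/K^2$. Up to $n^{1/3}$ subgroups this quantity gives the right effective sample size. For larger powers of $n$ it is too optimistic. Unattainable information bounds are known in other semiparametric problems [17], and here the shortfall is computed exactly.

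Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Converting a heterogeneous sample into a homogeneous one

### 2.1. Model

As in [23], we observe

$$y_i=\mu_i+\sum_{j=1}^p\int_0^1x_{ij}(t)b_j(t)\,dt+\epsilon_i=\mu_i+\langle x_i,b\rangle+\epsilon_i,\qquad i\in\{1,\dots,n\}.\tag{1}$$

The nonrandom intercepts take at most $K$ distinct values, and at most $q$ of the functions $b_j$ are nonzero. The $x_i$ have an unknown covariance operator $\Sigma$, and $\|u\|_\Sigma^2=\mathrm E\langle x_1,u\rangle^2$ is the squared prediction norm.

The errors are independent of each other and of the predictors. We consider two classes.

- **(G)** $\epsilon_i\sim N(0,\sigma^2)$ for an unknown common $\sigma\le1$.
- **(V)** $\mathrm E\epsilon_i=0$ and $n^{-1}\sum_i\mathrm E\epsilon_i^2\le1$. The laws are unknown and may differ between subjects.

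Put $\Lambda=\min\{K^2,\sqrt{nK}\}$ and

$$\iota=\begin{cases}K^{-2}\log\Lambda&\text{under (G)},\\ 9/(4K^2)&\text{under (V)},\end{cases}\qquad m=n\iota .\tag{2}$$

A *homogeneous sample* follows (1) with the same $b$ and $\Sigma$, with $\mu_i=0$, and with standard normal errors.

Expand $b_j=\sum_k\beta_{jk}\phi_{jk}$ in known orthonormal bases. With the decay exponents $a$ and $\nu$ of Section 3, define the truncation point, effective dimension and rate by

$$s=\lceil m^{1/(a+2\nu)}\rceil,\qquad D=qs+q\log(ep/q),\qquad \rho=D/m .$$

Let $\mathcal S$ be the set of $b$ with at most $q$ nonzero components, each spanned by its first $s$ basis functions.

### 2.2. Estimation

The procedure rests on a dichotomy. Either the residual density oscillates enough to reveal the subgroups, or the intercepts are packed so tightly that this density has a narrow envelope. Each alternative supplies a useful score function.

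Fix $\delta\in(0,1/20]$. One *pass* takes a pilot $\tilde b$, a nonrandom bound $\bar r$ for $\|b-\tilde b\|_\Sigma$, and unused random subsamples $A_1,\dots,A_4$. Each subsample contains at least a fixed fraction of the subjects. Set

$$\tau^2=\frac n{|A_3|}+\bar r^2,\qquad R_i=\frac{y_i-\langle x_i,\tilde b\rangle}\tau,\qquad m_0=\frac{(1-6\delta)\iota|A_3|}{\tau^2},\qquad m_1=\frac{m_0}{1+\delta}.$$

*Band scores.* Let $\xi_0=K^{-1+\delta}$ and $\xi_{l+1}=\xi_l+\min(\xi_l,1)$. A *band* is a set $B=\{\xi:\xi_l\le|\xi|<\xi_{l+1}\}$ with $\xi_B:=\xi_l\le\sqrt{2\log K}$. There are $O(\log K)$ bands. Define

$$\psi_B(y)=\frac1{|A_1|}\sum_{j\in A_1}\int_B\frac{\sin\{\xi(y-R_j)\}}{\xi}\,d\xi,$$

$$N_B=\sum_{i\in A_2}(\psi_B^2+\psi_B'^2)(R_i)+\|\psi_B^2+\psi_B'^2\|_\infty .$$

A band is *accepted* if

$$\Big\{\sum_{i\in A_2}\psi_B'(R_i)\Big\}^2> K^{\delta/4}mN_B.\tag{3}$$

*Envelope score.* Write $\varphi_t$ for the $N(0,t)$ density. Let $H=K^{7/8}$ and $c_0=1/(K\log K)$. Define

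$$\hat f(y)=\frac1{|A_1|}\sum_{j\in A_1}\varphi_{H^2}(y-R_j),\qquad \psi_0=\Big(-\frac{\hat f'}{\hat f+c_0}\Big)*\varphi_{H^2}.$$

This is a smoothed version of the regularized kernel scores in [3,19].

If some band is accepted, take the first one and set $(\psi,A)=(\psi_B,A_2)$. Otherwise set $(\psi,A)=(\psi_0,A_3)$. For $i\in A$, let

$$\lambda_i=\frac{\tau\psi(R_i)}{\sum_{j\in A}\psi'(R_j)}.$$

Reset these weights to zero if they are undefined or if $\sum\lambda_i^2>1/m_0$. With one curve $x_0$ from $A_4$, the pass returns

$$V=\sum_{i\in A}\lambda_ix_i+\Big(m_1^{-1}-\sum_{i\in A}\lambda_i^2\Big)^{1/2}x_0.\tag{4}$$

We will show that $V$ is nearly $N(\Sigma(b-\tilde b),\Sigma/m_1)$. If $\hat\Sigma$ is the sample second moment of the other curves in $A_4$, the pilot is updated to

$$\arg\min_{g\in\mathcal S}\Big\{\tfrac12\langle g-\tilde b,\hat\Sigma(g-\tilde b)\rangle-\langle V,g-\tilde b\rangle\Big\}.\tag{5}$$

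### 2.3. Computational algorithm

We use a form of Gaussian cloning, a standard device in statistical reductions [5]. Suppose $V\sim N(\Sigma h,\Sigma/m_1)$ and $z\in\mathbb R^N$ satisfies $\|z\|^2\le m_1$. If $\mathbf x^\circ$ is a column of $N$ further independent $N(0,\Sigma)$ curves, then

$$\tilde{\mathbf x}=zV+(I_N-zz^\top/m_1)^{1/2}\mathbf x^\circ\tag{6}$$

has independent entries $\tilde x_i\sim N(z_i\Sigma h,\Sigma)$.

Fix an integer $\kappa\ge0$. Let $C_*$ be a sufficiently large constant depending only on $\delta$, $\kappa$ and the constants in (C1)–(C2) below.

**Step 1.** Choose a main subsample of $\lceil(1-\delta)n\rceil$ subjects at random. Divide the others at random into $4\kappa+8$ nearly equal parts. Set $\tilde b=0$ and $\bar r^2=C_*q$.

**Step 2.** Repeat the following $\kappa+1$ times: run a pass on four unused parts, update $\tilde b$ by (5), and replace $\bar r^2$ by $C_*(1+\bar r^2)\rho$. Call the resulting estimator $\hat b$.

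**Step 3.** Run a pass from $\hat b$ with the main subsample as $A_3$. For the desired output size $N$, draw $z\sim N(0,I_N)$ and apply (6) with curves from the last part. Return the pairs $(\tilde x_i,\ z_i+\langle\tilde x_i,\hat b\rangle)$. If $\|z\|^2>m_1$, return anything.

**Remark 1.** The only combinatorial operation is the search over supports in (5). We do not claim polynomial running time when $q$ grows.

## 3. Theoretical properties

The quantities $p$, $q$, $K$ and $\Sigma$ may depend on $n$. We impose the following conditions.

**(C1)** The $x_i$ are independent $N(0,\Sigma)$ elements of $L^2[0,1]^p$. There are constants $a>1$ and $C_1$ such that every $u$ with at most $2q$ nonzero components, and with basis coefficients $u_{jk}$, satisfies

$$C_1^{-1}\sum_{j,k}k^{-a}u_{jk}^2\le\|u\|_\Sigma^2\le C_1\sum_{j,k}k^{-a}u_{jk}^2 .$$

**(C2)** The coefficient $b$ belongs to the class $\mathcal B$ of vectors with at most $q$ nonzero components and $|\beta_{jk}|\le C_2k^{-\nu}$. Here $1\le q\le p$, and $\nu>1/2$ and $C_2>0$ are constants.

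**(C3)** The intercepts are nonrandom and take at most $K$ values, where $K\le n$ and $K\to\infty$. The errors range over (G) or over (V), and $m$ is the corresponding value in (2).

**Remark 2.** When the $\phi_{jk}$ are the eigenfunctions of the predictors, (C1)–(C2) are versions of the eigenvalue and decay conditions in [23]. We assume more than that paper about the design: the curves are Gaussian and fully observed, and the bases are known. We assume less about the subgroups and the error tails. In particular, (V) allows heteroscedastic and heavy-tailed errors. The procedure uses $K$, $q$, the variance bound and the constants above. It does not use $\Sigma$.

**Theorem 1.** *Assume (C1)–(C3).*

*(i) Suppose $\rho\to0$ and $q\rho^\kappa=O(1)$ for a fixed integer $\kappa\ge0$. Then $\Pr(\|\hat b-b\|_\Sigma^2\le C\rho)\to1$ for a constant $C$, uniformly over $\Sigma$, $b$, the intercepts and the error laws.*

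*(ii) There is a constant $c>0$ such that, even when $\Sigma$ is known,*

$$\liminf_{n\to\infty}\ \inf_{\check b}\ \sup\ \Pr\{\|\check b-b\|_\Sigma^2\ge c\min(\rho,1)\}\ge\tfrac12 .$$

*The supremum is over $b$, the intercepts and the error laws.*

**Remark 3.** For fixed $p$, uniformly consistent estimation is possible exactly when $m\to\infty$. This means $K=o(\sqrt{n\log n})$ under (G), and $K=o(\sqrt n)$ under (V).

The squared error bound for the local minimizer in [23] is at least of order $K^2(K+qs+q^2)/n$, with $s$ their truncation point. Our rate has order $K^2\{qs+q\log(ep/q)\}/n$ under (V), and this expression is divided by $\log K$ under (G). The term $q\log(ep/q)$ is the usual cost of an unknown support when no minimal signal is assumed.

The main result identifies the constant as well.

**Theorem 2.** *Assume (C1)–(C3) and $D=o(\sqrt m)$. Fix $\eta\in(0,1)$.*

*(i) Run Steps 1–3 with $\delta=\eta/20$, $\kappa=1$ and $N=\lfloor(1-\eta)m\rfloor$. The total variation distance between the output and a homogeneous sample of size $N$ tends to zero, uniformly over $\Sigma$, $b$, the intercepts and the error laws.*

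*(ii) For each $\Sigma$ there is a randomized map, not depending on $b$, from homogeneous samples of size $\lceil(1+\eta)m\rceil$ to samples of size $n$. Uniformly over $b\in\mathcal B$, its output is within $o(1)$ in total variation of a mixture of models (1) that have coefficient $b$ and satisfy (C3).*

**Corollary 1.** *Under the conditions of Theorem 2, let $\Sigma$ be known. Take any subset of $\mathcal B$ and any loss for $b$ with values in $[0,1]$, both of which may depend on $n$. Let $\mathcal R_{\rm sub}$ be the minimax risk in model (1), and let $\mathcal R_{\rm hom}(N)$ be the minimax risk for $N$ homogeneous observations. Then*

$$\mathcal R_{\rm hom}(\lceil(1+\eta)m\rceil)-o(1)\le\mathcal R_{\rm sub}\le\mathcal R_{\rm hom}(\lfloor(1-\eta)m\rfloor)+o(1).$$

Since $a+2\nu>2$, the condition $D=o(\sqrt m)$ holds for fixed $p$ throughout the consistent range $m\to\infty$. For comparison, a known partition and standard normal errors yield $n-K$ homogeneous observations through within-group contrasts.

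Let $I(f)=\int f'^2/f$ denote Fisher information.

**Theorem 3.** *As $K\to\infty$,*

$$\inf\{I(G*\varphi_1):G\text{ is a distribution on at most }K\text{ points}\}=(2+o(1))\frac{\log K}{K^2}.$$

**Remark 4.** Suppose the intercepts were drawn from a known $K$-point law and the errors were standard normal. By Theorem 3, the information would be at least $(2-o(1))n\log K/K^2$. This agrees with (2) when $K\le n^{1/3}$. For $K=n^\theta$ with $1/3<\theta<1/2$, it exceeds $m$ by the factor $4\theta/(1+\theta)$. By Corollary 1, the bound is then unattainable in the minimax sense, even for a single slope parameter.

The mechanism is as follows. Intercepts on a lattice leave a ripple of some amplitude $\alpha$ in the residual density. Up to logarithms, the ripple carries information $\alpha^2$ and the envelope carries $K^{-2}$. If the phase of the lattice changes from place to place, each phase must be learned from about $n/K$ subjects. The usable information then falls to $\alpha^2\min(1,n\alpha^2/K)$. This equals $K^{-2}$ when $\alpha^{-2}=\Lambda$.

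## 4. Conclusions

Under the conditions of Theorem 2, the worst-case effect of $K$ unknown subgroups is to replace $n$ by the effective sample size (2). Any method for homogeneous functional regression can be run on the converted sample and retains its asymptotic guarantees at that size.

These are minimax statements about the coefficient functions. Well-separated subgroups can be much less costly, and we do not address recovery of the labels. The proofs use Gaussian predictors and membership that does not depend on them. We have not established adaptation to an unknown bound $K$, or the exact constant when $D$ is not $o(\sqrt m)$.

## Appendix

Appendix A analyses one pass. Appendix B constructs least favourable subgroups. Appendix C proves the theorems.

Constants may depend on $\delta$, $\kappa$ and the constants in (C1)–(C2). All estimates hold along arbitrary sequences of admissible parameters, and hence uniformly. We write $Pg=\int g\,dP$. Note that $K\le\Lambda\le K^2$, and that $m\ge1$ implies $n\ge K^{2-o(1)}$.

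Given $h$ with $r=\|h\|_\Sigma$, decompose

$$x_i=Z_ig_h+x_i^\perp,\qquad Z_i=\langle x_i,h\rangle/r,\qquad g_h=\Sigma h/r .$$

Then $Z_i\sim N(0,1)$ is independent of $x_i^\perp$. If $r=0$, use any direction of positive norm to define $Z_i$ and $g_h$.

## Appendix A. Auxiliary lemmas for the procedure

Let $P$ be the law of $\mu+e$, where $\mu$ has a law $G$ on at most $K$ points. Under (G), assume that $e\sim N(0,v)$ is independent of $\mu$, with $v\le1$, and put $w(\xi)=\exp(-v\xi^2/2)$. Under (V), assume only $\mathrm Ee^2\le1$, and put $w=1$. Let $F$ be the characteristic function of $P$, and set

$$f=P*\varphi_{H^2},\qquad I_f=\int\frac{f'^2}{f+c_0},\qquad M=\xi_0+\int_{-1}^1|F|,\qquad S_B=\int_B|F|^2 .$$

**Lemma 1.** *If $m\ge1$ and $K$ is large enough, at least one of the following holds.*

*(a) Some band satisfies*

$$S_B\ge K^{\delta/2}w(\xi_B)^2\frac{|B|}n,\qquad \frac{\xi_B^2S_B^2}{M(S_B+|B|/n)}\ge K^{-2+\delta/2}.\tag{A.1}$$

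*(b) $I_f\ge(1-5\delta)\iota$.*

**Proof.** Put $\omega^2=(1-2\delta)\log\Lambda$.

*Case 1: $M>4\xi_0$.* Then $\int_{\xi_0\le|\xi|\le1}|F|\ge M/4$. By the pigeonhole principle and Cauchy–Schwarz, some band with $\xi_B\le1$ has $S_B\ge K^{-o(1)}M^2/\xi_B$. Thus

$$nS_B/|B|\ge K^{-o(1)}n\xi_0^2\ge K^{2\delta-o(1)}.$$

The second ratio in (A.1) is then at least $K^{-o(1)}\xi_BM\ge K^{-2+2\delta-o(1)}$. So (a) holds.

*Case 2: $M\le4\xi_0$ and $\int_{\xi_0\le|\xi|\le\omega}|F/w|^2\ge1/(K\log K)$.* On each band $w$ varies by a factor $K^{o(1)}$. Hence some band with $\xi_B\le\omega$ has

$$S_B\ge w(\xi_B)^2K^{-1-o(1)}.$$

This gives the first inequality in (A.1). The second ratio is at least a constant times $\xi_B^2\xi_0^{-1}\min(S_B,nS_B^2)$.

If $\xi_B\le1$, that expression is at least $\xi_0K^{-1-o(1)}=K^{-2+\delta-o(1)}$. If $\xi_B>1$, use $w(\xi_B)^2\ge K^{2\delta}/\Lambda$ to bound it below by

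$$K^{\delta-o(1)}\min\Big\{\frac1\Lambda,\frac n{K\Lambda^2}\Big\}\ge K^{-2+\delta-o(1)} .$$

Again (a) holds.

*Case 3: $\int_{\xi_0\le|\xi|\le\omega}|F/w|^2<1/(K\log K)$.* We prove (b) with a band-limited test function of a classical type [12].

The first Dirichlet eigenvalue of a unit interval is $\pi^2$. So there is an even real Schwartz function $u$, with Fourier transform supported in $[-1/2,1/2]$, such that $\int x^2u^2<\pi^2(1+\delta)^2\int u^2$. Let $T(x)$ be the positive multiple of

$$\{\pi^2(1+\delta)^2-\omega^2x^2\}\,u(\omega x)^2$$

that integrates to one. Then $T\le0$ outside $[-L/2,L/2]$, where $L=2\pi(1+\delta)/\omega$. Its Fourier transform is uniformly bounded, is supported in $[-\omega,\omega]$, and equals $1+O(\xi^2)$.

Let $P^*=G$ under (G) and $P^*=P$ under (V), so that $P^*$ has characteristic function $F/w$. Apply Plancherel's identity and split the integral at $\xi_0$ and $\omega$. This gives

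$$\|f-P^**T\|_2^2\le CH^4\xi_0^5+\frac C{K\log K}+C\exp(-H^2)=o(1/K).\tag{A.2}$$

*Under (G).* Let $\mathcal N$ be the set of points within $L/2$ of an atom of $G$. Then $|\mathcal N|\le KL$, and $G*T\le0$ off $\mathcal N$. Hence $\int_{\mathcal N}G*T\ge1$. By (A.2), $\theta:=1-\int_{\mathcal N}f$ tends to zero.

Put $\ell=(\sqrt\theta+1/K)/(KL)$ and $z=(\sqrt{f+c_0}-\sqrt{\ell+c_0})_+$. Then

$$|\{z>0\}|\le KL+\theta/\ell=(1+o(1))KL,$$

$$\|z\|_2\ge\sqrt{1-\theta}-\sqrt{(\ell+c_0)KL}=1-o(1).$$

Wirtinger's inequality on each component of $\{z>0\}$ yields

$$I_f\ge4\int z'^2\ge(1-o(1))\frac{4\pi^2}{(KL)^2}\ge(1-5\delta)\iota .$$

*Under (V).* Fix a small $\theta>0$. Let $d(y)$ be the distance from $y$ to the atoms of $G$, truncated at $\theta^{-2}$. The function $g=\theta^{-4}-d^2$ has a bounded Lipschitz constant and $\|g\|_2^2=O(K)$. Thus $\|g*T-g\|_\infty=O(1/\omega)$, and (A.2) gives

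$$\int d^2f\le Pd^2+o(1)\le1+o(1).\tag{A.3}$$

We now follow the usual high-resolution argument for quantizers [9]. Partition the line into intervals of length $\sqrt K$, and keep those intervals $E$ that meet $\{f>\theta/K\}$. Since $\|f'\|_\infty\le K^{-7/4}$, we have $f=(1+o(1))f_E$ on $E$, where $f_E=\sup_Ef$. The kept intervals therefore have total length at most $2K/\theta$.

Let $k_E$ be one plus the number of atoms in $E$, so that $\sum k_E\le K+o(K)$. The atoms cut $E$ into at most $k_E$ pieces. On a piece of length $l$,

$$\int d^2\ge2\int_0^{l/2}\min(x^2,\theta^{-4})\,dx,$$

and the right side is convex in $l$. Hence $\int_Ed^2\ge|E|l_E^2/12$, where $l_E=\min(|E|/k_E,2\theta^{-2})$. Also $\sum|E|/l_E\le(1+\theta+o(1))K$.

Put $z=\{f^{1/3}-(\theta/K)^{1/3}\}_+$. Hölder's inequality and (A.3) give

$$\Big(\int z\Big)^3\le\Big(\sum|E|f_El_E^2\Big)\Big(\sum|E|/l_E\Big)^2\le12K^2(1+\theta+o(1))^2 .$$

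The set $\{f\le\sqrt\theta/K\}$ has $f$-mass at most $3\theta^{1/3}+o(1)$. To see this, split it according to whether $d\le\theta^{-1/6}$ and use (A.3). It follows that $\int z^3\ge1-C\theta^{1/6}-o(1)$.

Finally we use a case of the inequality of Sz.-Nagy [20]. With $Y(x)=\int_{-\infty}^xz-\frac12\int z$, integration by parts and Cauchy–Schwarz give

$$\Big(\int z^3\Big)^2=4\Big(\int Yzz'\Big)^2\le4\int Y^2z\int zz'^2=\frac13\Big(\int z\Big)^3\int zz'^2 .$$

Since $c_0=o(\theta/K)$,

$$I_f\ge(9-o(1))\int zz'^2\ge\{1-C\theta^{1/6}-o(1)\}\frac{27}{12K^2}.$$

A sufficiently small $\theta$ proves (b). □

We also need a sampling inequality. Let $P'$ be any law, with characteristic function $F'$. Esseen's inequality [8] states that $\sup_yP'[y,y+1]\le C\int_{-1}^1|F'|$. On a unit interval, $\sup g^2\le2\int(g^2+g'^2)$. Hence, if the Fourier transform of $g$ is supported in a band,

$$P'(g^2+g'^2)\le K^{o(1)}\|g\|_2^2\int_{-1}^1|F'|,\qquad\|g^2+g'^2\|_\infty\le K^{o(1)}\|g\|_2^2 .\tag{A.4}$$

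**Lemma 2.** *Assume (C1), (C3) and $m\to\infty$. Consider a pass whose pilot is computed from other subjects. On the event $\|b-\tilde b\|_\Sigma\le\bar r$, the conditional law of $V$, given the split and $\tilde b$, is within $o_p(1)$ in total variation of $N(\Sigma(b-\tilde b),\Sigma/m_1)$.*

**Proof.** Put $h=b-\tilde b$, so that $R_i=(\mu_i+\epsilon_i+rZ_i)/\tau$. Let $P_l$ be the average conditional law of $R_i$ over $A_l$, with characteristic function $F_l$. By the choice of $\tau$, Lemma 1 applies to $P=P_3$. Let $\hat F$ be the empirical characteristic function of the residuals in $A_1$.

*Step 1: the split.* The subsamples are simple random samples. Thus $|F_l-F|\le w\Xi$ for $l=1,2$, where $\Xi$ depends only on the split and $\mathrm E\,\Xi(\xi)^2\le C/n$. Under (G), $\Xi$ compares subsample means of $\exp(\mathrm i\xi\mu_i/\tau)$. Under (V), it compares subsample means of $\mathrm E\exp\{\mathrm i\xi(\mu_i+\epsilon_i)/\tau\}$.

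By Markov's inequality, the following hold with probability tending to one, for all bands and for $k=0,1$:

$$\int_B\Xi^2\le\frac{|B|\log^2K}n,\qquad\int_{-1}^1\Xi\le\xi_0,\qquad\int\Xi\,|\xi|^k\exp(-H^2\xi^2/2)\,d\xi\le\frac{\log K}{\sqrt n\,H^{k+1}}.\tag{A.5}$$

We condition on such a split and on $\tilde b$. In particular, $\int_{-1}^1|F_l|\le M$ for $l=1,2$.

*Step 2: in case (a), some band is accepted.* Take the band in (A.1). By (A.5), $\int_B|F_l-F|^2=o(S_B)$. Therefore $P_2\psi_B'=\int_BF_2\overline{\hat F}$ has mean $(1+o(1))S_B$.

This quantity is the average over $A_1$ of $g(R_j)$, where $g(y)=\int_BF_2(\xi)\exp(-\mathrm i\xi y)\,d\xi$. By (A.4), its variance is at most $K^{o(1)}MS_B/n$. This is $o(S_B^2)$, because (A.1) implies $S_B\ge MK^{-2+\delta/2-o(1)}$.

Plancherel's identity gives $\|\psi_B\|_2^2=O_p\{(S_B+|B|/n)/\xi_B^2\}$. Combining this with (A.4), (A.1) and $nM\ge1$,

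$$\mathrm E(N_B\mid\text{data in }A_1)=O_p\big(nS_B^2K^{2-\delta/2+o(1)}\big)=o_p(n^2S_B^2).$$

The left side also bounds the conditional variance of $\sum_{A_2}\psi_B'(R_i)$. This sum is thus $(1+o_p(1))|A_2|S_B$. Since $m\le nK^{-2+o(1)}$, inequality (3) holds with probability tending to one.

*Step 3: any accepted band has negligible noise.* For a score $\psi$ used on a subsample $A$, put

$$Q(\psi)=\sum_{i\in A}\{Z_i\psi(R_i)-(r/\tau)\psi'(R_i)\}.$$

Gaussian integration by parts gives

$$\mathrm E\{Zg(Z)-g'(Z)\}=0,\qquad\mathrm E\{Zg(Z)-g'(Z)\}^2=\mathrm E(g^2+g'^2)(Z).\tag{A.6}$$

Condition on the data in $A_1$, and let $v_B=|A_2|P_2(\psi_B^2+\psi_B'^2)$. Since $r\le\tau$, (A.6) gives $\mathrm EQ(\psi_B)^2\le v_B$.

If $v_B>\|\psi_B^2+\psi_B'^2\|_\infty\log^2K$, Chebyshev's inequality gives $\Pr(N_B<v_B/2)\le4/\log^2K$. Otherwise $v_B\le N_B\log^2K$ surely. A union bound now shows that $Q(\psi_B)^2\le N_B\log^4K$ for all bands, with probability tending to one.

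Since $m_0\tau^2\le m$, an accepted band satisfies

$$m_0\sum\lambda_i^2=o(1),\qquad\frac{\sqrt{m_0}\,\tau Q(\psi_B)}{\sum_{A_2}\psi_B'(R_i)}=o_p(1).\tag{A.7}$$

*Step 4: the envelope score in case (b).* Fourier inversion and (A.5) give

$$\|\hat f^{(k)}-f^{(k)}\|_\infty=O_p(K^{-1+o(1)}H^{-k-1}),\qquad k=0,1.$$

Put $\hat\psi=-\hat f'/(\hat f+c_0)$ and $\psi_*=-f'/(f+c_0)$. Uniformly on the line,

$$|\hat\psi-\psi_*|\le O_p(K^{-7/4+o(1)})+o_p(1)|\psi_*| .$$

We have $-\int\psi_*f'=I_f$, $\int\psi_*^2f\le I_f$ and $\int|f'|\le1/H$. Consequently,

$$P\psi_0'=-\int\hat\psi f'=(1+o_p(1))I_f,\qquad P\psi_0^2\le\int\hat\psi^2f\le(1+o_p(1))I_f .$$

The bounds $\|\hat f^{(k)}\|_\infty\le CH^{-k-1}$ imply $\|\psi_0\|_\infty\le K^{-3/4+o(1)}$ and $\|\psi_0'\|_\infty\le K^{-3/2+o(1)}$. By Chebyshev's inequality, the last two estimates therefore remain valid when $P$ is replaced by the empirical law on $A_3$. In particular, with probability tending to one, the envelope weights are not reset.

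Let $R_i^0=(\mu_i+\epsilon_i)/\tau$ and $\lambda_i^0=\tau\psi_0(R_i^0)/(|A_3|I_f)$. Apply (A.6) to $g(z)=\psi_0(R_i^0+rz/\tau)-\psi_0(R_i^0)$, and use $n\|\psi_0'\|_\infty^2=o(m)$. This gives

$$\frac{\sqrt{m_0}\,\tau Q(\psi_0)}{\sum_{A_3}\psi_0'(R_i)}=\sqrt{m_0}\sum_{A_3}\lambda_i^0Z_i+o_p(1),\qquad m_0\sum\lambda_i^2=m_0\sum(\lambda_i^0)^2+o_p(1).\tag{A.8}$$

*Step 5: the law of $V$.* The weights do not depend on the $x_i^\perp$. Given the weights, the part of (4) built from the $x_i^\perp$ is centred Gaussian with covariance $\mathrm{Cov}(x_1^\perp)/m_1$. It is thus independent of the coefficient of $g_h$.

Split the spare term in (4) into two independent Gaussian terms. Unless the weights are reset, the coefficient of $g_h$ is $r+m_0^{-1/2}(\zeta+\sqrt\delta Z'')$, where

$$\zeta=\frac{\sqrt{m_0}\,\tau Q(\psi)}{\sum_A\psi'(R_i)}+\Big(1-m_0\sum\lambda_i^2\Big)^{1/2}Z'$$

and $Z',Z''$ are new independent standard normal variables.

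Condition on all errors and on the data in $A_1\cup A_2$. These determine which score is used, and they determine the $\lambda_i^0$. If a band is used, (A.7) shows that $\zeta$ is within $o_p(1)$ of a conditionally standard normal variable. If the envelope is used, (A.8) shows the same in case (b). In case (a), the envelope is used with vanishing probability.

Hence $\zeta$ converges in law to $N(0,1)$. By Scheffé's lemma, $\zeta+\sqrt\delta Z''$ converges to $N(0,1+\delta)$ in total variation. □

## Appendix B. Least favourable subgroups

For a compactly supported law $P_0$ on $\mathbb R^n$, let $p_t$ be the density of $P_0*N(0,tI_n)$. Write $\Psi=-\nabla\log p_t$ and $J(t)=\int\|\Psi\|^2p_t$. The function $J$ is nonincreasing. By de Bruijn's identity [18], the entropy of $p_t$ has derivative $J(t)/2$.

**Lemma 3.** *Assume (C3). There are a law $P_0$ and a fixed compact interval $\mathcal T\subset(0,1]$ of length $\delta/2$ such that the following hold uniformly in $t\in\mathcal T$.*

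*(i) The density $p_t$ is within $o(1)$ in total variation of a mixture of laws of $(\mu_i+\epsilon_i)_{i\le n}$ allowed by (C3).*

*(ii) $J(t)\le(1+7\delta)m$ for large $n$.*

*(iii) If $m\to\infty$, then $\|\Psi\|^2\le(1+7\delta)m$ with $p_t$-probability tending to one.*

**Proof under (V).** Let $W^2=2(1-2\delta)K^2$, and let

$$g(x)=\frac3{4W}\cos^3(x/W),\qquad|x|\le\pi W/2 .$$

Then $I(g)=9/(2W^2)=\iota/(1-2\delta)$ and $(\int g^{1/3})^3=6W^2$.

For a fixed compactly supported density $g_1$, the optimal $k$-point squared quantization error is $(1+o(1))(\int g_1^{1/3})^3/(12k^2)$ [9, Theorem 6.2]. Apply this after rescaling, with $k=K-o(K)$, and then add $O(K^{3/4})$ cut points. We obtain at most $K$ intervals, each of length at most $K^{1/4}$, with mean within-interval variance at most $1-2\delta+o(1)$.

Let $P_0=g^{\otimes n}$ and $\mathcal T=[\delta/2,\delta]$. Draw independent $\theta_i\sim g$, and let $\mu_i$ be the conditional mean of the interval containing $\theta_i$. Let $\epsilon_i$ be $\theta_i-\mu_i$ plus an independent $N(0,t)$ variable.

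Given the intercepts, these errors are independent and centred. By Chebyshev's inequality, their average conditional variance is at most one with probability tending to one. This proves (i).

Convolution reduces Fisher information, which gives (ii). Finally, the $\Psi_i$ are independent and identically distributed, and each is a conditional expectation of $(3/W)\tan(\theta_i/W)$. Thus $\mathrm E|W\Psi_i|^3$ is bounded, and the weak law of large numbers gives (iii). □

**Proof under (G).** Set

$$\omega^2=(1+3\delta)\log\Lambda,\qquad d=2\pi/\omega,\qquad W=(1-\delta)Kd,\qquad L=\log^2K,$$

and let $\mathcal T=[1-\delta/2,1]$. Let $g(x)=(2/W)\cos^2(\pi x/W)$ on $|x|\le W/2$. This is the classical minimizer of Fisher information on an interval [2], and

$$I(g)=4\pi^2/W^2\le(1+6\delta)\iota .$$

*Step 1: the prior.* Divide $[-W/2,W/2]$ into blocks with lengths between $L$ and $2L$. Give block $j$ an independent phase $U_j$, uniform on $[0,d)$.

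Let $\chi$ be the density of a sum of $k=\lceil\omega^2\rceil$ independent uniform variables on a centred interval whose length is a multiple of $d$ in $[6,7]$. Its support has length $O(\log K)$. Moreover,

$$d\sum_{l\in\mathbb Z}\chi(u+ld)=1\ \text{ for all }u,\qquad|\hat\chi(\xi)|\le\min\{1,(3|\xi|)^{-k}\}.$$

Draw independent $\theta_i\sim g$. If $\theta_i$ lies in block $j$, choose $\mu_i=z\in U_j+d\mathbb Z$ with probability $d\chi(z-\theta_i)$. For every $U$, the number of possible intercepts is at most $(1+o(1))W/d\le K$. Let $P_0$ be the law of the intercepts, and let $e_i=\mu_i+\epsilon_i$ with $\epsilon_i\sim N(0,t)$. Then (i) holds exactly.

*Step 2: the ripple.* By Poisson summation, the density of $e_i$ at $y$, given $U$ and $\theta_i=x$ in block $j$, is

$$(\chi*\varphi_t)(y-x)+\sum_{l\ne0}\exp(\mathrm il\omega U_j)\int\chi(z-x)\varphi_t(y-z)\exp(-\mathrm il\omega z)\,dz .$$

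The sum has mean zero over $U_j$. Splitting the following integral at $|\xi|=\omega-1$, we see that the sum and its $y$-derivative are bounded by

$$C\int(1+|\xi|)\exp(-t\xi^2/2)\sum_{l\ne0}|\hat\chi(l\omega-\xi)|\,d\xi\le C\omega\exp\{-t(\omega-1)^2/2\}+C3^{-k}.$$

For large $K$ this is at most $\alpha:=\Lambda^{-(1+\delta)/2}$. When $|y-x|>L$, Gaussian tails give the better bound $K^{-20}$.

Given $U$, the $e_i$ are therefore independent with density $f+\sum_j\Delta_j$, where $f=g*\chi*\varphi_t$. The function $\Delta_j$ depends only on $U_j$ and has mean zero.

Let $\mathcal I=\{|y|\le W/2-2L\}$. For $y\in\mathcal I$ and $|x-y|\le L$, we have $g(x)\asymp g(y)$ and $|g'(x)|\le Cg(y)$. So on $\mathcal I$, $f\asymp g\ge cW^{-3}$ and $|f'|\le Cf$. For the $O(1)$ blocks within distance $L$ of $y\in\mathcal I$,

$$|\Delta_j(y)|+|\Delta_j'(y)|\le C\alpha Lf(y).\tag{B.1}$$

All other blocks together contribute $O(K^{-20})$. Also, for every $U$,

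$$\Pr(e_i\notin\mathcal I\mid U)\le K^{-3+o(1)}.\tag{B.2}$$

*Step 3: learning one phase.* Write $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. By (B.1), (B.2) and $f\le2/W$, changing one phase moves the density of $e_i$ by at most

$$\mathsf H^2\le K^{o(1)}(\alpha^2/K+K^{-3}).$$

Let $\gamma(U_j)$ be bounded with mean zero, and condition on the other phases. Let $p^u$ be the density of $e_{-1}=(e_2,\dots,e_n)$ when $U_j=u$, and let $\bar p=\mathrm E_up^u$. By Cauchy–Schwarz, the posterior mean of $\gamma(U_j)$ has second moment

$$\int\frac{[\mathrm E_u\{\gamma(u)(p^u-\bar p)\}]^2}{\bar p}\le4\|\gamma\|_\infty^2\,\mathrm E_u\mathsf H^2(p^u,\bar p).$$

The squared Hellinger distance is convex, and it is subadditive over products. Removing the conditioning on the other phases can only decrease the second moment. Hence

$$\mathrm E\big[\mathrm E\{\gamma(U_j)\mid e_{-1}\}^2\big]\le K^{o(1)}\|\gamma\|_\infty^2\min\Big\{1,\frac{n\alpha^2}K+\frac n{K^3}\Big\}.\tag{B.3}$$

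*Step 4: the score.* The density of $e_1$ given $e_{-1}$ is $\bar f=f+\sum_j\mathrm E(\Delta_j\mid e_{-1})$, and $\Psi_1=-\bar f'(e_1)/\bar f(e_1)$. Let $\psi=-(f'/f)\mathbf 1_{\mathcal I}$.

On $\mathcal I$ we have $\bar f=(1+o(1))f$ uniformly. Apply (B.3) to $\gamma=\Delta_j'(y)$ and use (B.1). This gives

$$\mathrm E\big[\{\Psi_1-\psi(e_1)\}^2\mathbf 1_{\mathcal I}(e_1)\big]\le K^{o(1)}\alpha^2\min\Big\{1,\frac{n\alpha^2}K+\frac n{K^3}\Big\}+o(\iota).\tag{B.4}$$

If $K^3\le n$, then $\alpha^2=K^{-2-2\delta}$. If $K^3>n$, then $\Lambda=\sqrt{nK}$, and both $n\alpha^4/K$ and $n\alpha^2/K^3$ are at most $K^{-2-\delta}$. In either case (B.4) is $o(\iota)$.

Outside $\mathcal I$, use $\Psi_1=\mathrm E(\epsilon_1\mid e_1,\dots,e_n)/t$. By Hölder's inequality and (B.2), the contribution is at most $C\Pr(e_1\notin\mathcal I)^{5/6}=o(\iota)$. Therefore

$$\sum_i\mathrm E\{\Psi_i-\psi(e_i)\}^2=o(m).$$

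Given $U$, the variables $\psi(e_i)^2$ are independent and bounded, with mean at most $(1+o(1))I(g)$. Their sum has mean at most $(1+6\delta+o(1))m$ and variance $O(m)$. This proves (ii) and (iii). □

**Lemma 4.** *Let $r^2=\|h\|_\Sigma^2<t$. Under $\mathbb A$, let the $x_i$ be independent $N(0,\Sigma)$, let $e\sim p_{t-r^2}$ be independent of them, and put $Y_i=e_i+\langle x_i,h\rangle$. Under $\mathbb B$, let $Y\sim p_t$ and, given $Y$, let the $x_i$ be independent $N(\Psi_i(Y)\Sigma h,\Sigma)$. The two laws of $(x,Y)$ satisfy*

$$\mathrm{KL}(\mathbb A\,\|\,\mathbb B)=\frac12\int_{t-r^2}^t\{J(u)-J(t)\}\,du .$$

**Proof.** Under both laws $Y\sim p_t$, and the $x_i^\perp$ have the same law and are independent of $(Z,Y)$. Under $\mathbb B$, $Z$ given $Y$ is $N(r\Psi(Y),I_n)$. Under $\mathbb A$, differentiating the convolution gives $\mathrm E(Z\mid Y)=r\Psi(Y)$.

The divergence therefore equals the mutual information of $Z$ and $Y$ under $\mathbb A$, minus $r^2J(t)/2$. This mutual information is the difference between the entropies of $p_t$ and $p_{t-r^2}$. Now apply de Bruijn's identity. □

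## Appendix C. Proofs of the theorems

**Proof of Theorem 1(i).** Since $\rho\ge1/m$, we have $m\to\infty$ and $D\to\infty$. Consider one update, with $h=b-\tilde b$ and $\|h\|_\Sigma\le\bar r$. By Lemma 2, we may assume $V\sim N(\Sigma h,\Sigma/m_1)$, where $m_1\ge cm/(1+\bar r^2)$.

Let $b^s$ be the truncation of $b$ to $\mathcal S$. Conditions (C1)–(C2) give

$$\|b-b^s\|_\Sigma^2\le Cqs^{1-a-2\nu}\le C\rho .$$

Let $u$ be the minimizer in (5) minus $b^s$. Comparing the objective at these two points yields

$$\tfrac12\langle u,\hat\Sigma u\rangle\le\langle V-\Sigma h,u\rangle+\langle b-b^s,\Sigma u\rangle+\langle b^s-\tilde b,(\Sigma-\hat\Sigma)u\rangle .$$

The vectors $u$ and $b^s-\tilde b$ lie together in one of at most $\exp(D)$ fixed subspaces, each of dimension at most $2D+1$. Use the Gaussian norm and sample covariance bounds in [22, Theorems 3.1.1 and 4.6.1], with a union bound. With probability tending to one, for all $u,u'$ in any one of these subspaces,

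$$|\langle V-\Sigma h,u\rangle|\le C\sqrt{D/m_1}\,\|u\|_\Sigma,\qquad|\langle u',(\hat\Sigma-\Sigma)u\rangle|\le C\sqrt{D/n}\,\|u\|_\Sigma\|u'\|_\Sigma .\tag{C.1}$$

Since $D/n\le\rho\to0$, the updated squared error is at most $C_*(1+\bar r^2)\rho$. Initially $\|b\|_\Sigma^2\le C_*q$. So, with probability tending to one, each bound $\bar r$ in Step 2 is valid. The last one satisfies $\bar r^2=O(\rho+q\rho^{\kappa+1})=O(\rho)$. □

**Proof of Theorem 1(ii).** Draw the vector of intercepts plus errors from the density $p_t$ of Lemma 3, for a fixed $t\in\mathcal T$. Then $J(t)\le2m$. If $m$ is below a large constant $m_*$, replace it by $m_*$ in the definitions of $s$, $D$ and $\rho$. This affects only the constant $c$, and it makes $D$ as large as we need.

Use the inner product $\sum k^{-a}u_{jk}u'_{jk}$. If $qs\ge D/2$, consider the unit vectors with $u_{jk}=\pm k^{a/2}(qs)^{-1/2}$ for $j\le q$ and $k\le s$. Otherwise, consider those with $u_{j1}=\pm q^{-1/2}$ for exactly $q$ indices $j$. All remaining coordinates are zero.

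In either case, the Gilbert–Varshamov argument gives at least $\exp(c_1D)$ such vectors with pairwise inner products at most $1/2$. Rescale each to have $\Sigma$-norm $r$, where $r^2=c_2\min(\rho,1)$. For small $c_2$ they belong to $\mathcal B$. By (C1), they are at least $r/C_1$ apart in the $\Sigma$-norm.

Compare each model with the law under which $y\sim p_{t+r^2}$ is independent of the curves. The divergence is the difference between the entropies of $p_{t+r^2}$ and $p_t$, so it is at most $r^2J(t)/2\le c_2D$. For small $c_2$ and large $m_*$, Fano's inequality [21] gives a testing error of at least $1/2$. Lemma 3(i) transfers the bound to the admissible models. □

**Proof of Theorem 2.** The assumption says that $m\rho^2\to0$. It implies $m\to\infty$, $\rho\to0$ and $q\rho\le D\rho\to0$.

(i) Theorem 1(i) applies with $\kappa=1$. Thus $h=b-\hat b$ satisfies $r^2\le\bar r^2=O(\rho)$ with probability tending to one. In the final pass,

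$$m_1\ge(1-10\delta)m=(1-\eta/2)m .$$

Hence $\|z\|^2\le m_1$ with probability tending to one. There are enough spare curves because $m=o(n)$.

By Lemma 2 and (6), up to $o(1)$ in total variation, the output curves given $z$ are independent $N(z_i\Sigma h,\Sigma)$. Their components $x_i^\perp$ have the correct law. It remains to compare the pair formed by $Z_i$ and the residual. This pair is centred Gaussian, with covariance

$$\begin{pmatrix}1+r^2&r\\ r&1\end{pmatrix}\ \text{in the output,}\qquad\begin{pmatrix}1&r\\ r&1+r^2\end{pmatrix}\ \text{in a homogeneous sample.}$$

The divergence is $r^4/2$ per pair. The total is $O(m\rho^2)\to0$, and Pinsker's inequality proves (i).

(ii) Take $\delta=\eta/20$. From $N_0=\lfloor\eta m/2\rfloor$ homogeneous observations, compute the least squares estimator $\tilde b$ over $\mathcal S$. Its basic inequality and the bounds used in (C.1), now with sample size $N_0$, give

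$$r^2=\|b-\tilde b\|_\Sigma^2\le\bar r^2:=C\rho$$

with probability tending to one. Condition on such a $\tilde b$, and put $h=b-\tilde b$.

Let $z$ be the residual vector of the remaining $m_2\ge(1+\eta/2)m$ observations, and put

$$V=\frac{\sum_iz_ix_i}{\sqrt{m_2}\,\|z\|}.$$

Given $z$, the part of $\sqrt{m_2}V$ built from the $x_i^\perp$ has the law of $x_1^\perp$. Its coefficient of $g_h$ is independent of that part and has law

$$N\Big(\frac{r\|z\|}{1+r^2},\ \frac1{1+r^2}\Big).$$

The mean differs from $r\sqrt{m_2}$ by $O_p(r+r^3\sqrt m)=o_p(1)$. So $V$ is within $o(1)$ in total variation of $N(\Sigma h,\Sigma/m_2)$.

The function $J$ is nonincreasing and at most $2m$ on $\mathcal T$. By the pigeonhole principle, there is a $t$, not depending on $b$ or $\tilde b$, such that

$$[t-\bar r^2,t]\subset\mathcal T,\qquad J(t-\bar r^2)-J(t)\le Cm\bar r^2 .$$

Draw $Y\sim p_t$. By Lemma 3(iii), $\|\Psi(Y)\|^2\le m_2$ with probability tending to one. Apply (6) with $\Psi(Y)$ in place of $z$ and $m_2$ in place of $m_1$, generating the spare curves from $N(0,\Sigma)$. Return the pairs $(\tilde x_i,\ Y_i+\langle\tilde x_i,\tilde b\rangle)$.

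Up to $o(1)$, the pair $(\tilde x,Y)$ has the law $\mathbb B$ of Lemma 4. That lemma gives $\mathrm{KL}(\mathbb A\,\|\,\mathbb B)\le Cm\bar r^4\to0$. Under $\mathbb A$, the returned responses equal $\langle\tilde x_i,b\rangle+e_i$, where $e\sim p_{t-r^2}$ is independent of the curves. By Lemma 3(i), this is within $o(1)$ of a mixture of admissible models. Averaging over $\tilde b$ proves (ii). □

**Proof of Corollary 1.** Compose a decision rule for either model with the map into that model given by Theorem 2. A loss in $[0,1]$ changes in expectation by at most the total variation distance. The risk under a mixture is at most the supremum of the risks under its components. □

**Proof of Theorem 3.** Take $n=K^3$, so that $\iota=2\log K/K^2$ under (G). Apply Lemma 1 to $P=G*N(0,1)$.

In case (b), convolution reduces information, so $I(G*\varphi_1)\ge I_f\ge(1-5\delta)\iota$.

In case (a), let $\psi(y)=\int_B\exp(\mathrm i\xi y)\overline{F(\xi)}/(\mathrm i\xi)\,d\xi$. Then $P\psi'=S_B$, and (A.4) gives $P\psi^2\le K^{o(1)}MS_B/\xi_B^2$. Integration by parts, Cauchy–Schwarz and (A.1) yield

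$$I(G*\varphi_1)\ge\frac{(P\psi')^2}{P\psi^2}\ge K^{-2+\delta/2-o(1)}\ge\iota .$$

For the upper bound, fix the phases in the construction of Lemma 3 and take $t=1$. This gives a mixing law on at most $K$ points. Repeat Step 4 of that proof with $\Delta_j$ in place of its posterior mean. The minimum in (B.4) is replaced by one, and $\alpha^2=K^{-2-2\delta}$. So the information is at most $(1+7\delta)\iota$. Since $\delta$ is arbitrary, the theorem follows. □
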